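# Contract Scheduling with Distributional Advice: Tight Bounds for Every Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

A contract schedule makes a non-interruptible algorithm interruptible by running it repeatedly with growing time budgets. Angelopoulos, Bienkowski, Dürr and Simon studied schedules that receive a predicted distribution of the interruption time. For one problem, one processor and robustness 4, they proved that the optimal consistency of a collection of $n$ schedules is $4n(2^{1/n}-1)$. We determine the optimal consistency for every robustness, every size of the collection, and any number of problems and processors. In the original setting, the bound improves strictly whenever the robustness exceeds 4 and $n\ge2$. Our lower bound assumes no structure on the schedules, and it also gives the optimal acceleration ratio for any fixed number of random bits. Finally, for every predicted distribution, we give a deterministic schedule that meets the optimal worst-case consistency and degrades smoothly with the Earth Mover's Distance to the true distribution.

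## 1 Introduction

A real-time system often has to answer a query whose arrival time it does not know. This is difficult if its main component is a *contract algorithm*, which must be told its running time in advance and is useless if stopped earlier. The remedy of [Russell and Zilberstein, 1991] is to follow a *schedule* of longer and longer executions, called contracts, and to answer with the longest completed one. The *acceleration ratio* of a schedule is the worst-case ratio between the interruption time and the length of that contract. Doubling the lengths gives the optimal ratio of 4.

In the general version, $m$ problem instances share $p$ identical processors, and the query may concern any instance. Write $\rho=p/m$. Following work on special cases [Bernstein et al., 2002; Zilberstein et al., 2003; Bernstein et al., 2003], the optimal acceleration ratio was shown in [López-Ortiz et al., 2014] to be
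$$r^*=\frac{(1+\rho)^{1+1/\rho}}{\rho}.$$

### 1.1 Contract scheduling with predictions

A schedule that uses a prediction is judged by its *consistency*, which is its ratio when the prediction is correct, and by its *robustness*, which is its acceleration ratio. For a single predicted time, the optimal tradeoff is due to [Angelopoulos and Kamali, 2023].

Our starting point is [Angelopoulos et al., 2024], where the prediction is a distribution and $m=p=1$. Its main theorem gives $n$ schedules of robustness 4 such that, for any distribution, one of them has consistency at most $4n(2^{1/n}-1)$. This bound is tight and tends to $4\ln2\approx2.773$. The same paper proves smoothness in the prediction error for one particular worst-case distribution.

The lower bound there uses the fact that every 4-robust schedule is a scaled doubling schedule. No such description holds at larger robustness, where the members of a collection can grow at different and varying rates. With several problems and processors, a setting that the paper leaves open, the assignment of contracts can be irregular as well.

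### 1.2 Contribution

We solve the problem for all values of the parameters. Below, $r=\infty$ means that robustness is not required. The value $n=\infty$ means that the collection is unrestricted, and $n(b^{1/n}-1)$ is then read as $\ln b$.

**Theorem 1.** *Let $m,p\ge1$, $r\in[r^*,\infty]$ and $n\in\mathbb N^+\cup\{\infty\}$. The best consistency that a collection of $n$ $r$-robust schedules can guarantee for all predicted distributions is exactly*
$$C(r,n)=\min\left\{\frac{n\,(b^{1/n}-1)}{(1-b^{-1})(1-b^{-\rho})}\ :\ b>1,\ \ \frac{b}{1-b^{-\rho}}\le r\right\}.\tag{1}$$

For $m=p=1$ and $r=4$, only $b=2$ is feasible, and (1) is the bound of [Angelopoulos et al., 2024]. For every $r>4$ and $n\geq2$ the value is strictly smaller. Even a small slack helps, since
$$C(4+\varepsilon,\infty)=4\ln2-(4\ln2-2)\sqrt\varepsilon+O(\varepsilon).$$
Two other cases of (1) recover known constants. For $n=1$ it equals $r^*$. For $m=p=1$ and $r=n=\infty$ it is the optimal randomized acceleration ratio, about $2.455$ [Angelopoulos, 2015; Zaakour et al., 2026]. Our focus is on finite $r$ and finite $n$.

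The upper bound applies the averaging argument of [Angelopoulos et al., 2024] to the exponential schedules of [Bernstein et al., 2003]. Our main contribution is the lower bound. We charge each completed contract for the processor time it uses and for the progress it makes, both on a logarithmic scale. This limits the growth that one schedule can contribute to a weighted mixture, however its contracts interleave with those of the others. A convexity argument then shows that equal weights are best.

We obtain two further results. First, $C(r,n)$ is the optimal ratio of a randomized schedule with at most $n$ realizations, all $r$-robust. Second, for *every* predicted distribution, some $r$-robust deterministic schedule has consistency $C(r,\infty)$ and loses only a factor $1+O(\sqrt\varepsilon)$ under relative Earth Mover's error $\varepsilon$. This extends the earlier smoothness theorem even for $m=p=1$ and $r=4$.

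### 1.3 Other related work

Randomly shifted exponential schedules on one processor were analyzed in [Angelopoulos, 2015]. For one problem, [Zaakour et al., 2026] proved a matching lower bound and studied single-valued predictions. Robustness there holds in expectation, and the amount of randomness is unlimited. Collections of $r$-robust schedules appear in [Angelopoulos et al., 2021], where the selected member may depend on the exact interruption time. A different objective, the time average of the ratio, is studied for several problems and processors in [Guo et al., 2026].

For the related online bidding problem, [Angelopoulos and Simon, 2025] use linear programs to compute an optimal $r$-robust strategy for a given distribution. They also ask what one random bit can achieve in bidding and linear search; Corollary 10 answers the analogous question for contract scheduling. The tradeoff between the expected ratio and the ratio of the worst realization was determined for bidding in [Basiak et al., 2026; Kraakman et al., 2026], and for line search in the former. These are counterparts of our case $m=p=1$, $n=\infty$.

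## 2 Preliminaries

Problems are numbered $0,\dots,m-1$ and processors $0,\dots,p-1$. A *contract* consists of a problem, a processor and an interval $[s,t]$ with $0\le s<t$. Its length is $t-s$. A *schedule* $X$ is a set of contracts whose intervals have disjoint interiors on each processor, with finitely many completions in every compact subinterval of $(0,\infty)$. Idle time is allowed. As in [Angelopoulos et al., 2024], contracts may accumulate at time 0.

The *profit* $\ell_q(X,z)$ is the length of the longest contract for problem $q$ completed by time $z$, or 0 if there is none. It is nondecreasing in $z$ and at most $z$. The schedule is *$r$-robust* if $\ell_q(X,z)\ge z/r$ for all $z>0$ and all $q$, where $1/\infty=0$.

The advice is a distribution $\mu$ on pairs $(z,q)$ of an interruption time and a queried problem, with $\mathbb E_\mu[z]<\infty$. The consistency of $X$ is
$$c(X,\mu)=\frac{\mathbb E_\mu[z]}{\mathbb E_\mu[\ell_q(X,z)]}.$$
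For $m=1$ this is the definition of [Angelopoulos et al., 2024]. A collection $S$ *guarantees* consistency $\sup_\mu\inf_{X\in S}c(X,\mu)$.

It is convenient to write $b=e^\beta$ and to treat $h=1/n$ as a real parameter. For $\beta>0$ and $h\in(0,1]$, let
$$R(\beta)=\frac{e^\beta}{1-e^{-\rho\beta}},\qquad f(\beta)=(1-e^{-\beta})(1-e^{-\rho\beta}),\qquad G(h,\beta)=\frac{e^{h\beta}-1}{h\,f(\beta)},$$
and let $G(0,\beta)=\beta/f(\beta)$. Note that $G(1,\beta)=R(\beta)$. The function $R$ decreases up to $\beta^*=\ln(1+\rho)/\rho$, where it equals $r^*$, and then increases to infinity. Let $\beta_r\ge\beta^*$ solve $R(\beta_r)=r$, with $\beta_\infty=\infty$. For fixed $r$, define
$$g(h)=\min_{\beta:\,R(\beta)\le r}G(h,\beta),\qquad A(h)=h\,g(h).$$
Thus $C(r,n)=g(1/n)$. Finally, let $\varphi(x)=x/(e^x-1)$, with $\varphi(0)=1$.

**Proposition 2 (Appendix).** *Let $r\in[r^*,\infty]$.*

1. *For $h\in[0,1]$, the equation $\varphi(-h\beta)=\varphi(\beta)+\varphi(\rho\beta)$ has a unique positive root $\hat\beta(h)$. This root is strictly decreasing in $h$, and $\hat\beta(1)=\beta^*$.*
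2. *The unique minimizer in the definition of $g(h)$ is $\beta(h)=\min\{\hat\beta(h),\beta_r\}$. In particular, $C(r,n)$ is continuous in $r$.*
3. *The function $g$ is continuous and nondecreasing, with $g(1)=r^*$. The function $A$ is an increasing convex bijection from $[0,1]$ to $[0,r^*]$.*

## 3 Distributional advice

Theorem 1 follows from Theorems 4, 9 and 11. We first describe the optimal collections.

**Definition 3.** For $\beta>0$ and $\sigma\in\mathbb R$, the schedule $X(\beta,\sigma)$ has one contract for each $i\in\mathbb Z$. This contract serves problem $i\bmod m$ on processor $i\bmod p$, during the interval
$$\big[e^{\sigma+(i-p)\beta/m},\ e^{\sigma+i\beta/m}\big].$$
For finite $n$, let $S_n=\{X(\beta,j\beta/n):0\le j<n\}$ with $\beta=\beta(1/n)$. Let $S_\infty=\{X(\beta,\sigma):0\le\sigma<\beta\}$ with $\beta=\beta(0)$.

**Theorem 4.** *Every schedule in $S_n$ is $r$-robust. For every $\mu$, some schedule in $S_n$ has consistency at most $C(r,n)$.*

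*Proof.* In $X(\beta,\sigma)$, a contract that ends at time $t$ has length $(1-e^{-\rho\beta})t$. The contracts of problem $q$ end at the times $e^{\sigma+q\beta/m+k\beta}$, $k\in\mathbb Z$. Therefore
$$\ell_q(X(\beta,\sigma),z)=(1-e^{-\rho\beta})\,z\,e^{-u},\qquad u=(\ln z-\sigma-q\beta/m)\bmod\beta.\tag{2}$$
Since $u<\beta$, the profit is at least $z/R(\beta)\ge z/r$.

Fix $(z,q)$ and let $n$ be finite. Over the schedules of $S_n$, the values of $u$ are $u_0+j\beta/n$ for $0\le j<n$, where $0\le u_0<\beta/n$. The average profit is thus at least
$$(1-e^{-\rho\beta})\,\frac zn\sum_{j=1}^n e^{-j\beta/n}=\frac{z\,f(\beta)}{n(e^{\beta/n}-1)}=\frac z{C(r,n)}.$$
For $n=\infty$, a uniform shift $\sigma$ makes $u$ uniform in $[0,\beta)$, so
$$\frac1\beta\int_0^\beta\ell_q(X(\beta,\sigma),z)\,d\sigma=\frac{z\,f(\beta)}\beta=\frac z{C(r,\infty)}.\tag{3}$$
In both cases, take the expectation over $\mu$ and choose a schedule whose expected profit is at least the average. ∎

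For $\rho=1$, Proposition 2 makes the bound explicit.

**Corollary 5.** *Let $m=p$ and $r\geq4$. Let $b_n>1$ solve $b-1=2n(1-b^{-1/n})$, or $b-1=2\ln b$ if $n=\infty$. Then*
$$C(r,n)=\frac{b^2}{(b-1)^2}\;n\,(b^{1/n}-1),\qquad\text{where }\ b=\min\Big\{b_n,\ \frac{r+\sqrt{r^2-4r}}2\Big\}.$$
*If $r>4$ and $n\ge2$, then $b>2$ and $C(r,n)<4n(2^{1/n}-1)$.*

We turn to the lower bound. Suppose that a contract runs during $[s,t]$ and raises the profit of its problem from $x'$ to $x=t-s$. Put $y=x/t$ and $v=x'/t$. On a logarithmic scale, the contract advances its problem by $\ln(y/v)$ and occupies its processor for $\ln(t/s)=\ln\frac1{1-y}$. Robustness forces $v\ge1/r$. The next lemma puts a price on each of these two quantities.

**Lemma 6 (Appendix).** *Let $r>r^*$, $h\in(0,1)$ and $a=A(h)$. There are $\lambda>0$ and $\nu\in\mathbb R$ with $\nu+\rho\lambda=h$ such that*
$$\ln\big(1+a(y-v)\big)\ \le\ \nu\ln\frac yv+\lambda\ln\frac1{1-y}\tag{4}$$
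*whenever $0<v\le y<1$ and $v\ge1/r$. If $r=\infty$, then $\nu>0$.*

We now sum (4) over a schedule. Let $\Delta_q(X,t)=\ell_q(X,t)-\ell_q(X,t^-)$, and call $(q,t)$ a *jump* if $\Delta_q(X,t)>0$. Only finitely many jumps have $t\in(1,T]$.

**Lemma 7.** *Let $r>r^*$, $h\in(0,1)$ and $a=A(h)$. There is a constant $K=K(m,p,r,h)$ such that, for every $r$-robust schedule $X$ and every $T\ge1$,*
$$\sum_q\ \sum_{t\in(1,T]}\ln\Big(1+a\,\frac{\Delta_q(X,t)}t\Big)\ \le\ mh\ln T+K.$$

*Proof.* For each jump $(q,t)$ with $t\in(1,T]$, let $x=\ell_q(X,t)$ and $x'=\ell_q(X,t^-)$. Choose a contract that causes the jump; it starts at $s=t-x$. Distinct jumps receive distinct contracts. Robustness gives $x'\ge t/r$.

Call the jump *early* if $x'<1$, and *late* otherwise. For a fixed problem, the early jumps other than the last have total size at most 1, and the last one has $\Delta_q(X,t)/t\le1$. So the early jumps contribute at most $2am$ to the sum. At most $p$ late jumps have $s<1$, because their contracts are all running at time 1. They contribute at most $ap$.

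Let $J$ be the set of the remaining jumps. They satisfy $x'\ge1$ and $s\ge1$, so Lemma 6 applies with $y=x/t$ and $v=x'/t$. Their contribution is at most
$$\nu\sum_J\ln\frac x{x'}+\lambda\sum_J\ln\frac ts.$$
On each processor, the intervals $[\ln s,\ln t]$ lie in $[0,\ln T]$ and have disjoint interiors. Hence $\sum_J\ln(t/s)\le p\ln T$. For each problem, the sum of $\ln(x/x')$ over all late jumps telescopes to at most $\ln T$. Hence $\sum_J\ln(x/x')\le m\ln T$.

If $\nu<0$, we need a lower bound on the last sum instead. In this case $r$ is finite, and every jump after time $r$ is late. For $T>r$, the sum over the late jumps of problem $q$ is therefore at least
$$\ln\frac{\ell_q(X,T)}{\ell_q(X,r)}\ge\ln\frac T{r^2}.$$
For $T\le r$, the lower bound $\ln(T/r^2)$ is trivial. Each of the at most $p$ late jumps outside $J$ has $x/x'\le r$. Thus $\sum_J\ln(x/x')\ge m\ln T-(2m+p)\ln r$.

For either sign of $\nu$, the total is at most $(\nu m+\lambda p)\ln T+K=mh\ln T+K$, with $K$ independent of $X$ and $T$. ∎

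Lemma 7 lets us analyze a mixture one schedule at a time.

**Lemma 8.** *Let $X_1,\dots,X_n$ be $r$-robust schedules, where $n$ is finite. Let $w_1,\dots,w_n\ge0$ sum to 1, and let $\bar c>0$. If*
$$F_q(z):=\sum_{j=1}^n w_j\,\ell_q(X_j,z)\ \ge\ \frac z{\bar c}\qquad\text{for all }z\ge1\text{ and all }q,\tag{5}$$
*then $\bar c\ge C(r,n)$.*

*Proof.* Suppose that $\bar c<C(r,n)$. Increasing $r$ keeps the schedules $r$-robust, and $C(r,n)$ is continuous in $r$. We may therefore assume $r>r^*$. Since $\bar c<C(r,n)\le r^*$, there are $h_j\in[0,1)$ with $A(h_j)=\bar c\,w_j$.

For $t>1$, condition (5) gives $F_q(t^-)\ge t/\bar c$. Consequently,
$$\frac{F_q(t)}{F_q(t^-)}\ \le\ 1+\sum_j\bar c\,w_j\frac{\Delta_q(X_j,t)}t\ \le\ \prod_j\Big(1+A(h_j)\frac{\Delta_q(X_j,t)}t\Big).$$
Take logarithms and sum over all $q$ and all $t\in(1,T]$. The left side telescopes, and we have $F_q(T)\ge T/\bar c$ and $0<F_q(1)\le1$. On the right, indices with $h_j=0$ contribute nothing, and Lemma 7 applies to the others. We obtain
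$$m\ln(T/\bar c)\le m\Big(\sum_jh_j\Big)\ln T+O(1).$$
Letting $T\to\infty$ shows that $\sum_jh_j\ge1$. Since $A$ is convex and increasing,
$$\bar c=\sum_jA(h_j)\ \ge\ nA\Big(\frac1n\sum_jh_j\Big)\ \ge\ nA(1/n)=C(r,n),$$
a contradiction. ∎

**Theorem 9.** *Let $n$ be finite and $0<\bar c<C(r,n)$. For any $r$-robust schedules $X_1,\dots,X_n$, there is a finitely supported $\mu$ such that $c(X_j,\mu)>\bar c$ for all $j$.*

*Proof.* Suppose not. For a nonempty finite set $Z$ of pairs $(z,q)$, consider the matrix game with rows $j$, columns $(z,q)\in Z$ and payoff $\ell_q(X_j,z)-z/\bar c$. Against every distribution on $Z$, some row has nonnegative expected payoff. By von Neumann's minimax theorem, some probability vector $w$ satisfies $F_q(z)\ge z/\bar c$ for all $(z,q)\in Z$.

The set $W_Z$ of such vectors is compact, and $W_Z\cap W_{Z'}=W_{Z\cup Z'}$. Hence some $w$ lies in every $W_Z$. It satisfies (5), which contradicts Lemma 8. ∎

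The acceleration ratio of a randomized schedule is $\sup_{z,q}z/\mathbb E[\ell_q(X,z)]$. Lemma 8 and the proof of Theorem 4 determine its optimal value under limited randomness.

**Corollary 10.** *For finite $n$, the optimal acceleration ratio of a randomized schedule with at most $n$ realizations, all $r$-robust, is $C(r,n)$. It is attained by the uniform distribution on $S_n$. Hence the optimum with $k$ random bits is $C(r,2^k)$.*

For example, let $m=p=1$ and $r=\infty$. Then $\sqrt{b_2}=(\sqrt{17}-1)/2$, and the optimal ratio with one random bit is $(51\sqrt{17}-107)/32\approx3.227$.

The distribution in Theorem 9 depends on the collection. For $n=\infty$ we need one distribution that is hard for all schedules. We use the inverse-square density of [Angelopoulos et al., 2024], stretched over many scales as in the log-uniform argument of [Zaakour et al., 2026]. Under $\mu_T$, the time has density proportional to $z^{-2}$ on $[1,T]$, and the problem is uniform and independent of the time.

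**Theorem 11.** *For every $\bar c<C(r,\infty)$, there is a $T$ such that every $r$-robust schedule $X$ has $c(X,\mu_T)>\bar c$.*

*Proof.* As before, we may assume $r>r^*$. Since $\ln(1+A(h))/h\to g(0)=C(r,\infty)$ as $h\to0$, we can fix $h\in(0,1)$ and $a=A(h)$ with $\ln(1+a)/h>\bar c$.

Writing the profit as $\ell_q(X,1)$ plus its later jumps gives
$$\int_1^T\frac{\ell_q(X,z)}{z^2}\,dz\le1+\sum_{t\in(1,T]}\frac{\Delta_q(X,t)}t.$$
By concavity, $d\ln(1+a)\le\ln(1+ad)$ for $d\in[0,1]$. Lemma 7 now yields
$$c(X,\mu_T)=\frac{m\ln T}{\sum_q\int_1^T\ell_q(X,z)z^{-2}\,dz}\ \ge\ \frac{m\ln T}{m+(mh\ln T+K)/\ln(1+a)}.$$
The right side does not depend on $X$, and it tends to $\ln(1+a)/h$ as $T\to\infty$. ∎

### 3.1 Smoothness with prediction errors

Let the distance between $(z,q)$ and $(z',q')$ be $|z-z'|$ if $q=q'$, and $z+z'$ otherwise. The Earth Mover's Distance $\mathrm{EMD}(\mu,\mu')$ is the infimum of the expected distance over all couplings of $\mu$ and $\mu'$. For $m=1$, this is the error measure of [Angelopoulos et al., 2024].

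That paper shows that the best schedule for a point mass can be brittle. We therefore select the shift by a different rule, which gives up optimality for the individual $\mu$ but keeps the optimal worst-case guarantee. The rule minimizes a running integral, as in F. Riesz's rising sun lemma.

**Theorem 12.** *Let $r\ge r^*$ and $C=C(r,\infty)$. For every $\mu$, there is an $r$-robust schedule $X$ with $c(X,\mu)=C$ that has the following property. If $\mathrm{EMD}(\mu,\mu')\le\varepsilon\,\mathbb E_\mu[z]$ and $0<\varepsilon<1/(8C)$, then*
$$c(X,\mu')\le C\cdot\frac{1+\varepsilon}{1-\sqrt{8C\varepsilon}}.$$

*Proof.* Let $\beta=\beta(0)$ and $P(\sigma)=\mathbb E_\mu[\ell_q(X(\beta,\sigma),z)]$. By (2) and (3), $P$ is bounded and $\beta$-periodic, with mean $\bar P=\mathbb E_\mu[z]/C$. So $\sigma\mapsto\int_0^\sigma(P(s)-\bar P)\,ds$ is continuous and periodic. Let $\sigma^*$ minimize it, and let $X=X(\beta,\sigma^*)$.

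Increasing the shift by $u$ scales the schedule by $e^u$. Hence
$$Q(u):=e^{-u}P(\sigma^*+u)=\mathbb E_\mu[\ell_q(X,e^{-u}z)]$$
is nonincreasing in $u$. By the choice of $\sigma^*$, for every $u>0$,
$$\int_{-u}^0e^sQ(s)\,ds\ \le\ u\bar P\ \le\ \int_0^ue^sQ(s)\,ds.\tag{6}$$
It follows that $(1-e^{-u})Q(0)\le u\bar P\le(e^u-1)Q(0)$. Letting $u\to0$ gives $Q(0)=\bar P$, that is, $c(X,\mu)=C$.

The right inequality of (6), applied at $2u$, gives $2u\bar P\le(e^u-1)\bar P+(e^{2u}-e^u)Q(u)$. Therefore
$$Q(u)\ge\bar P\Big(1-\frac{e^{2u}-1-2u}{e^{2u}-e^u}\Big)\ge\bar P(1-2u).\tag{7}$$
The last step uses $e^{2u}-1-2u\le2u(e^{2u}-e^u)$. This holds term by term in the power series, since $2^k\le k(2^k-2)$ for $k\ge2$.

Next, if $(z,q)$ and $(z',q')$ are at distance $d$, then
$$\ell_{q'}(X,z')\ge\ell_q(X,e^{-u}z)-d/u.\tag{8}$$
When $q'=q$ and $z'\ge e^{-u}z$, this follows from monotonicity. In all other cases $d\ge(1-e^{-u})z\ge ue^{-u}z$, so the right side is at most 0.

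Let $\eta=\varepsilon\,\mathbb E_\mu[z]=\varepsilon C\bar P$. Integrate (8) over a coupling, take the infimum of the coupling cost, and apply (7) with $u=\sqrt{\eta/(2\bar P)}$. This gives
$$\mathbb E_{\mu'}[\ell_q(X,z)]\ge\bar P(1-2u)-\eta/u=\bar P\big(1-\sqrt{8C\varepsilon}\big).$$
The theorem follows because $\mathbb E_{\mu'}[z]\le\mathbb E_\mu[z]+\eta=(1+\varepsilon)C\bar P$. ∎

## 4 Numerical evaluation

By Proposition 2, extra robustness stops helping at the finite threshold $r_n=R(\hat\beta(1/n))$. The table gives rounded values of (1).

| Setting | $n$ | $C(r^*,n)$ | $r_n$ | $C(r,n)$ for $r\ge r_n$ |
|---|---|---|---|---|
| $p=m$, with $r^*=4$ | 2 | 3.31 | 4.13 | 3.23 |
| | 4 | 3.03 | 4.38 | 2.84 |
| | $\infty$ | 2.77 | 4.91 | 2.46 |
| $p=2m$, with $r^*\approx2.60$ | 2 | 2.24 | 2.65 | 2.21 |
| | $\infty$ | 1.95 | 2.89 | 1.82 |

Much of the gain comes from the first bit of slack. For $p=m$, $n=\infty$ and $r=4+\varepsilon$, Corollary 5 has $b=2+\sqrt\varepsilon+O(\varepsilon)$, which gives the expansion in Section 1.2. At $r=4.05$ we get $b=9/4$ and $C(r,\infty)\approx2.63$. Relaxing the robustness by 1.25% thus yields nearly half of the possible improvement.

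## 5 Conclusion

Evenly shifted exponential schedules give the optimal worst-case consistency under distributional advice, for every robustness, every collection size, and any number of problems and processors. When the collection is unrestricted, a suitable shift also gives smoothness without weakening this guarantee.

Our bounds are worst-case over the advice, and they do not identify the best schedule for an individual distribution. They also do not cover a prediction that is a set of possible times, or a queried problem that is chosen adversarially after the time is drawn. It would be interesting to know whether a per-contract inequality like Lemma 6 exists in those models.

## Appendix: Omitted proofs

Since $1/\varphi(x)=\int_0^1e^{sx}\,ds$, the function $\varphi$ is smooth and positive, with $\varphi'<0$. For $x>0$ we will use
$$\varphi(-x)=\frac x{1-e^{-x}}=\varphi(x)+x,\qquad e^{-x}\le\varphi(x)\le1\le\varphi(-x)\le e^x.\tag{9}$$

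### Proof of Proposition 2

Differentiation gives
$$D(h,\beta):=\beta\,\partial_\beta\ln G(h,\beta)=\varphi(-h\beta)-\varphi(\beta)-\varphi(\rho\beta).$$
Both partial derivatives of $D$ are positive. Moreover, $D\to-1$ as $\beta\to0$, and $D>0$ for large $\beta$. So the root $\hat\beta(h)$ is unique. By the implicit function theorem, it is smooth and strictly decreasing in $h$. By (9), $D(1,\beta)=\beta-\varphi(\rho\beta)$, which vanishes at $\beta^*$. This proves part 1.

The function $G(h,\cdot)$ strictly decreases up to $\hat\beta(h)\ge\beta^*$ and strictly increases afterwards. The feasible set $\{\beta:R(\beta)\le r\}$ is an interval that contains $\beta^*$ and has right endpoint $\beta_r$. Since $\beta_r$ is continuous in $r$, part 2 follows.

For part 3, $g(h)=G(h,\beta(h))$ is continuous, and $g(1)=R(\beta^*)=r^*$. It is nondecreasing because $G(h,\beta)=\beta/(\varphi(h\beta)f(\beta))$ increases with $h$.

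The interval $[0,1]$ splits into at most two intervals. On one of them $\beta(h)$ is constant, and on the other $\partial_\beta G(h,\beta(h))=0$. On both, the chain rule gives
$$A'(h)=\frac{\beta(h)\,e^{h\beta(h)}}{f(\beta(h))}=g(h)\,\varphi(-h\beta(h))>0.$$
This expression is continuous, so it also holds at their common endpoint.

Now $\varphi(-h\hat\beta(h))=\varphi(\hat\beta(h))+\varphi(\rho\hat\beta(h))$ increases with $h$, because $\hat\beta$ and $\varphi$ decrease. Hence $h\hat\beta(h)$ increases, and so does $h\beta(h)=\min\{h\hat\beta(h),h\beta_r\}$. Thus $A'$ is a product of positive nondecreasing functions, and $A$ is convex. Finally, $A(0)=0$ and $A(1)=r^*$. ∎

### Proof of Lemma 6

We choose the prices so that (4) is tight for the contracts of the optimal exponential schedule. We then show that (4) holds everywhere.

**Choice of the prices.** Let $\beta=\beta(h)$, $\alpha=\rho\beta$ and $\gamma=h\beta$. Put
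$$y_0=1-e^{-\alpha},\qquad v_0=y_0e^{-\beta}=1/R(\beta),\qquad k=ae^{-\gamma}.$$
Since $y_0-v_0=f(\beta)$ and $af(\beta)=e^\gamma-1$, we have
$$1+a(y_0-v_0)=e^\gamma,\qquad ky_0(1-e^{-\beta})=1-e^{-\gamma}.\tag{10}$$

Because $h<1$ and $r>r^*$, we have $\beta>\beta^*$. So $D(1,\beta)>0$, that is, $\beta>\varphi(\alpha)$. There is therefore a unique real $\theta$ with
$$\theta\beta+(1-\theta)\varphi(\alpha)=(1-e^{-\beta})\,\varphi(-\gamma).\tag{11}$$
The left side increases with $\theta$. At $\theta=e^{-\beta}$ it equals $(1-e^{-\beta})(\varphi(\beta)+\varphi(\alpha))$. As $D(h,\beta)\le0$, exactly one of the following holds.

- **(a)** $\beta=\hat\beta(h)$ and $\theta=e^{-\beta}$. In this case set $v_{\min}=0$.
- **(b)** $\beta=\beta_r<\hat\beta(h)$ and $\theta<e^{-\beta}$. In this case set $v_{\min}=v_0=1/r$.

Define
$$\nu=k\theta y_0,\qquad\lambda=k(1-\theta)(1-y_0)>0.$$
If $r=\infty$, then (a) holds and $\nu>0$. Using $(1-y_0)\alpha=y_0\varphi(\alpha)$, followed by (11) and (10), we get
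$$\nu\beta+\lambda\alpha=ky_0\big(\theta\beta+(1-\theta)\varphi(\alpha)\big)=(1-e^{-\gamma})\varphi(-\gamma)=\gamma.$$
Dividing by $\beta$ gives $\nu+\rho\lambda=h$.

Let
$$\Psi(y,v)=\ln(1+a(y-v))-\nu\ln(y/v)+\lambda\ln(1-y).$$
The identities above give
$$\Psi(y_0,v_0)=0,\qquad\partial_y\Psi(y_0,v_0)=0,\qquad\partial_v\Psi(y_0,v_0)=k(\theta e^\beta-1).\tag{12}$$
Since $v_{\min}\le1/r$, it suffices to prove $\Psi(y,v)\le0$ for $0<v\le y<1$ with $v\ge v_{\min}$.

**The case $\nu\le0$.** Here (b) holds. As $\Psi$ decreases in $v$, we have $\Psi(y,v)\le\Psi(y,v_0)$. The function $\Psi(\cdot,v_0)$ is concave on $[v_0,1)$. By (12), its maximum is 0.

**The case $\nu>0$: reduction to one variable.** For fixed $y$, the function $\Psi(y,\cdot)$ is strictly concave on $(0,y+1/a)$. Subject only to $v\ge v_{\min}$, it is maximized at
$$V(y)=\max\Big\{v_{\min},\ \frac{\nu\,(y+1/a)}{1+\nu}\Big\}.$$
By (12), $V(y_0)=v_0$. In case (a), the second term is always the maximum. In case (b), the first term is the maximum at $y_0$, and hence for all $y\le y_0$. In both cases, $V$ is affine to the left of $y_0$.

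Let $y_1=\max\{v_{\min},\nu/a\}$. Then $V(y_1)=y_1$, and $y-V(y)$ is strictly increasing. Since $V(y_0)<y_0$, we get $y_1<y_0$. For a feasible pair $(y,v)$ with $y\le y_1$, we have $v\le y\le V(y)$, and so
$$\Psi(y,v)\le\Psi(y,y)=\lambda\ln(1-y)<0.$$

It remains to show that $\psi(y)=\Psi(y,V(y))$ is nonpositive on $[y_1,1)$. We know that $\psi(y_1)<0$ and $\psi(y_0)=0$. On each affine piece of $V$, either $V'=0$ or $\partial_v\Psi(y,V(y))=0$. Hence
$$\psi'(y)=\frac1{U(y)}-\frac1{M(y)},\qquad U(y)=\frac1a+y-V(y),\qquad M(y)=\Big(\frac\nu y+\frac\lambda{1-y}\Big)^{-1}.$$
By continuity, this also holds where the two pieces meet. Both $U$ and $M$ are positive, so $\psi'$ has the sign of $M-U$. The function $M$ is concave, being half the harmonic mean of two positive affine functions. Also, $M(y_0)=U(y_0)=1/k$.

**To the left of $y_0$.** On $[y_1,y_0]$ the function $U$ is affine, so $M-U$ is concave. The set where $M-U\ge0$ is therefore an interval containing $y_0$. Thus $\psi$ is first nonincreasing and then nondecreasing, where either phase may be empty. It follows that $\psi\le\max\{\psi(y_1),\psi(y_0)\}=0$ on $[y_1,y_0]$.

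**To the right of $y_0$.** Every slope of $U$ is at least $1/(1+\nu)$. Since $M$ is concave, it suffices to prove
$$M'(y_0)\le\frac1{1+\nu}.\tag{13}$$
Indeed, (13) gives $M\le U$ on $[y_0,1)$, and then $\psi\le\psi(y_0)=0$ there.

Put $d=\theta-y_0$ and $\kappa=ky_0$, so that $\nu=\kappa\theta$. Then
$$M'(y_0)=\frac1k\Big(\frac\theta{y_0}-\frac{1-\theta}{1-y_0}\Big)=\frac d{\kappa(1-y_0)}.$$
If $d\le0$, then (13) holds. Suppose that $d>0$. Using $1-y_0-d\theta=(1-\theta)(1+d)$, we can rewrite (13) as
$$\frac d{1+d}\le\kappa(1-\theta).$$
By (10) and $\theta\le e^{-\beta}$, the right side is at least $1-e^{-\gamma}$. So it is enough to show that $1+d\le e^\gamma$. Divide (11) by $1-e^{-\beta}$, and use (9) together with $0<\theta\le e^{-\beta}$:
$$e^\gamma\ \ge\ \varphi(-\gamma)=\theta\,\varphi(-\beta)+\frac{1-\theta}{1-e^{-\beta}}\,\varphi(\alpha)\ \ge\ \theta+e^{-\alpha}=1+d.$$
This proves (13), and hence the lemma. ∎
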